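# Curve Selection in Singular Learning Machines and a Short Proof of the Symmetry of Errors

Claude

*Autonomous unpublished manuscript*

**Key Words:** Singular learning machines, curve selection, likelihood function, generalization error, training error

## Abstract

Watanabe's symmetry theorem states that, in an analytic learning machine, the generalization and training errors of the maximum likelihood or maximum a posteriori estimator behave as $\mu/n$ and $-\mu/n$ with the same constant $\mu$. This paper proves it without resolution of singularities or empirical process theory. First, the log-likelihood ratio is written as an inner product in a Hilbert space. Next, the geometry is reduced to one variable by curve selection. Finally, the symmetry is obtained by completing a square. Only second moments are needed. Two counterexamples show that the original statement lacks a condition on the boundary of the parameter set and a condition on divergent weights of the prior, and the theorem is proved with these supplied.

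## 1 Introduction

In neural networks, mixtures and other hierarchical machines, many parameters may represent the true distribution, and the Fisher information matrix may degenerate on them. The quadratic approximation behind classical asymptotics is then unavailable. Hartigan (1985) showed that the classical conclusions themselves can fail.

One approach to such problems is to study the directions from which a model approaches the true distribution. Chernoff (1954) and Geyer (1994) used tangent cones inside regular models. Drton (2009) verified their geometric hypothesis for semialgebraic sets by means of analytic curves. For nonidentifiable models, Dacunha-Castelle and Gassiat (1997) and Liu and Shao (2003) obtained the limit of the likelihood ratio from assumptions on a class of normalized scores. More recently, Plummer (2026) studied the order of the Kullback information along analytic curves.

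A second approach starts from analyticity of the model. Watanabe (2004) derived the symmetry of generalization and training errors from the resolution theorem of Hironaka (1964). His argument divides the log-likelihood ratio by a monomial on the resolved manifold, takes the limit of an empirical process there, and expands the loss in further local coordinates. A revised treatment by the same method is given in Watanabe (2009, Section 6.4). These are the closest earlier works, and we know of no earlier proof without resolution.

In this paper we keep Watanabe's idea of treating the loss as a quadratic function of the square root of the Kullback information, and we use analytic curves in the spirit of Drton. The simplification comes from collecting all the randomness in a single vector of a Hilbert space. Once this vector is fixed, the loss involves only two scalar analytic functions besides the prior, and these can be compared along one curve.

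Sections 2 and 3 give the definitions and the theorem. Section 4 linearizes the model, Section 5 describes the limit of the loss, and Section 6 proves the theorem. Section 7 contains the counterexamples and a comparison with the earlier proof, and Section 8 concludes.

## 2 Generalization and Training Errors

Let $p(x|w)$ be a probability density of $x\in\mathbf R^N$ with parameter $w\in W\subset\mathbf R^d$. Let $X,X_1,X_2,\dots$ be independent with density $p(x|w_0)$, and write $L^2$ for the square integrable functions under this law. Put

$$h(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=E[h(X,w)],\qquad R(w)=\frac1n\sum_{i=1}^n h(X_i,w),$$

and $W_0=\{w\in W;\ K(w)=0\}$. The estimator $\hat w_n$ is any measurable minimizer on $W$ of

$$nR(w)+\lambda_n f(w).$$

The maximum likelihood method has $f=0$. The maximum a posteriori method has $f=-\log\pi$ for a positive prior $\pi$, and $\lambda_n=1$. In its generalized form, the weights $\lambda_n$ increase with $n$. To include all three, we allow any $\lambda_n\ge0$ with a limit $\lambda\in[0,\infty]$.

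As in Watanabe (2004), the loss is continuous: $f$ and almost every $h(x,\cdot)$ are continuous on $W$. By adding a constant to $f$, we arrange that

$$\min_{W_0}f=0 .$$

**Definition.** The generalization and training errors are $E_g(n)=E[K(\hat w_n)]$ and $E_t(n)=E[R(\hat w_n)]$. They are *symmetric* if $nE_g(n)\to\mu$ and $nE_t(n)\to-\mu$ for some $\mu\in[0,\infty)$.

## 3 Main Theorem

The first two conditions are those of Watanabe (2004).

**(C.1)** $W$ is compact and is the closure of a nonempty open set, and $W_0\neq\emptyset$.

**(C.2)** The map $w\mapsto h(\cdot,w)\in L^2$ is analytic. That is, for each $v\in W$ there are $r>0$ and $c_\alpha\in L^2$ with $\sum_\alpha\|c_\alpha\|r^{|\alpha|}<\infty$ such that

$$h(\cdot,w)=\sum_\alpha c_\alpha\,(w-v)^\alpha\qquad(w\in W,\ |w-v|_\infty<r).$$

A set is *semianalytic near a point* if, in a neighborhood of that point, it is a finite union of sets defined by finitely many analytic equations and inequalities.

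**(C.3)** $W$ is semianalytic near every point of $W_0$.

Condition (C.3) is automatic if $W_0$ lies in the interior of $W$, or if $W$ is a ball or a polytope.

The following definition is needed only for rapidly growing weights.

**Definition.** A *path from* $v\in W_0$ is a continuous map $\gamma:[0,\epsilon)\to W$ with $\gamma(0)=v$ and $K(\gamma(t))>0$ for $t>0$. Its *score* is the $L^2$ limit of $h(\cdot,\gamma(t))/\sqrt{K(\gamma(t))}$ as $t\downarrow0$, when this exists. The prior has *order* $\theta\in(0,1/2]$ if

- $f\ge-CK^\theta$ on $W$ for some constant $C$, and
- whenever $v\in W_0$ and $f(v)=0$, each score of a path from $v$ is also the score of a path from $v$ on which $f=O(K^\theta)$.

**Theorem 1.** *Assume (C.1), (C.2) and (C.3). The generalization and training errors are symmetric in each of the following cases.*

*(a) $\lambda<\infty$. This includes the maximum likelihood and maximum a posteriori methods.*

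*(b) $\lambda=\infty$, $f$ is Lipschitz, and $\lambda_n=o(n^p)$ for every $p>0$.*

*(c) $\lambda=\infty$, the prior has order $\theta$, and $\lambda_n=o(n^\theta)$.*

**Remark.** The statement in Watanabe (2004) lists only (C.1), (C.2) and $\lambda_n=o(\sqrt n)$. In that literal form it is false, for two independent reasons (Section 7.1). Its proof takes no account of the boundary of $W$, and it uses a derivative bound on $f$ which implies order $1/2$ (Section 7.2). Under these tacit assumptions, Theorem 1 gives the whole range $\lambda_n=o(\sqrt n)$.

**Example.** Consider the normal model $\mathcal N(ab,1)$ on $[-1,1]^2$, with true mean $0$ and $f=a^2+b^2$. The scores at the origin are $\pm\sqrt2\,x$. They are attained on the lines $a=\pm b$, where $f=\sqrt{8K}$. Hence this prior has order $1/2$.

## 4 Linearization and Curve Selection

We quote two classical facts from Łojasiewicz (1965); see also Valette (2025, Section 2.2). Neither depends on resolution of singularities. The second is used only in case (b).

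**Theorem 2.** *(1) (Curve selection) Let $A\subset\mathbf R^k$ be semianalytic near a point $a$ of its closure. Then there is an analytic map $\gamma:(-\epsilon,\epsilon)\to\mathbf R^k$ with $\gamma(0)=a$ and $\gamma(t)\in A$ for $t>0$.*

*(2) (Łojasiewicz inequality) Let $A$ be compact and semianalytic, let $G$ be analytic near $A$, and let $A_0=A\cap G^{-1}(0)$ be nonempty. Then $\operatorname{dist}(w,A_0)\le C|G(w)|^\theta$ on $A$ for some $C,\theta>0$.*

We begin by separating the sample from the parameter. A map on $W$ is called analytic if it is locally the restriction of an analytic map.

**Theorem 3.** *There are a separable Hilbert space $H$, an $H$-valued random vector $Y=Y(X)$ with $E\|Y\|^2<\infty$, and an analytic map $\Phi:W\to H$ such that, almost surely,*

$$h(X,w)=\langle Y,\Phi(w)\rangle\quad\text{for all }w\in W.\tag{1}$$

*Moreover,*

$$E\langle Y,\varphi\rangle^2>0\quad\text{for every nonzero }\varphi\in H.\tag{2}$$

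(Proof) Cover $W$ by finitely many of the open cubes in (C.2). Let the cube $Q_j$ have center $v_j$, radius $r_j$ and coefficients $c_{j\alpha}$. In the space $\ell^2$ indexed by the pairs $(j,\alpha)$, put

$$Y=\big(r_j^{|\alpha|}c_{j\alpha}(X)\big)_{j,\alpha}.$$

Then $E\|Y\|^2<\infty$. For $w\in Q_j$, let $\Phi_j(w)$ have the entries $((w-v_j)/r_j)^\alpha$ in block $j$ and zeros elsewhere. The map $\Phi_j$ is analytic on $Q_j$. For each $w\in W\cap Q_j$ we have $h(X,w)=\langle Y,\Phi_j(w)\rangle$ almost surely.

Let $H$ be the orthogonal complement of the closed subspace $\{\varphi;\ E\langle Y,\varphi\rangle^2=0\}$, and let $P$ be the projection onto $H$. Then (2) holds, and $Y\in H$ almost surely because that subspace is separable. Hence $h(X,w)=\langle Y,P\Phi_j(w)\rangle$ almost surely.

By (2), the maps $P\Phi_j$ agree on overlaps in $W$, so they define one analytic map $\Phi$. Almost surely, (1) holds on a countable dense subset of $W$, and therefore everywhere by continuity. (Q.E.D.)

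In particular, $K=\langle EY,\Phi\rangle$ is analytic. Since $E[e^{-h(X,w)}]\le1$,

$$K(w)\ge E\big[e^{-h(X,w)}-1+h(X,w)\big].\tag{3}$$

The integrand is nonnegative and vanishes only when $h=0$. Thus (1) and (2) show that $\Phi=0$ on $W_0$.

**Theorem 4.** *There is a constant $B$ such that $\|\Phi(w)\|^2\le B^2K(w)$ on $W$.*

(Proof) Otherwise there are $w_j\in W$ with $K(w_j)<\|\Phi(w_j)\|^2/j$. A subsequence converges to a point $v$, and $v\in W_0$ because $\Phi$ is bounded. Apply curve selection at $(v,0)$ to

$$\{(w,s)\in W\times\mathbf R;\ K(w)<s\|\Phi(w)\|^2\},$$

and let $(\gamma(t),s(t))$ be the resulting curve. The analytic map $\Phi(\gamma(t))$ vanishes at $t=0$ but not for $t>0$. Therefore

$$\Phi(\gamma(t))=t^k\varphi+O(t^{k+1}),\qquad k\ge1,\quad\varphi\ne0.$$

Since $s(t)\to0$, we have $K(\gamma(t))=o(t^{2k})$. On the other hand, (1) gives $t^{-k}h(X,\gamma(t))\to\langle Y,\varphi\rangle$ almost surely. By (3) and Fatou's lemma,

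$$0=\lim_{t\downarrow0}\frac{K(\gamma(t))}{t^{2k}}\ge\frac12E\langle Y,\varphi\rangle^2,$$

which contradicts (2). (Q.E.D.)

## 5 Likelihood Function and Its Limit

Put $S=\Phi/\sqrt K$ on $W\setminus W_0$ and $S=0$ on $W_0$. Then $\Phi=\sqrt K\,S$ and $\|S\|\le B$. Define

$$Z_n=\frac1{2\sqrt n}\sum_{i=1}^n\big(EY-Y(X_i)\big).$$

By (1), the loss $nR(w)+\lambda_nf(w)$ is exactly

$$L_n(w)=nK(w)-2\sqrt{nK(w)}\,\langle Z_n,S(w)\rangle+\lambda_nf(w).\tag{4}$$

For $z\in H$ and $v\in W_0$, set

$$m(z,v)=\lim_{\delta\downarrow0}\ \sup_{w\in W,\ |w-v|<\delta}\langle z,S(w)\rangle,\qquad F(v)=\lim_{n\to\infty}\lambda_nf(v)\in[0,\infty],$$

$$V(z)=\sup_{v\in W_0}\{m(z,v)^2-F(v)\}.$$

The function $m(\cdot,v)$ is convex, positively homogeneous and $B$-Lipschitz. It is nonnegative because $S(v)=0$. Since $F$ vanishes somewhere on $W_0$, we have $0\le V(z)\le B^2\|z\|^2$, and $V$ is convex and locally Lipschitz.

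The next two theorems will show that $-V$ is the limit of the minimum loss. The first bounds the prior term from below.

**Theorem 5.** *There is a constant $C$ such that $\lambda_nf(w)\ge-C(1+\sqrt{nK(w)})$ for all $n$ and $w$. If $w_n\to v$ and $nK(w_n)$ is bounded, possibly along a subsequence, then $v\in W_0$ and $\liminf\lambda_nf(w_n)\ge F(v)$ along it.*

(Proof) Continuity of $K$ gives $v\in W_0$. In case (a), the other claims follow from the continuity of $f$.

In cases (b) and (c), there is $\theta\in(0,1/2]$ with $f\ge-C'K^\theta$ and $\lambda_n=o(n^\theta)$. In (c) this is assumed. In (b) we have $f(w)\ge-C''\operatorname{dist}(w,W_0)$. Cover $W_0$ by finitely many small open balls centered on it, and apply Theorem 2(2) to $K$ on the intersection of $W$ with each closed ball. Outside these balls $K$ has a positive lower bound. Since $K$ is bounded, the exponents can be decreased to a common $\theta\le1/2$.

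In both cases, therefore,

$$\lambda_nf(w)\ge-C'\lambda_nn^{-\theta}(nK(w))^\theta\ge-\epsilon_n\big(1+\sqrt{nK(w)}\big),\qquad\epsilon_n\to0.$$

This proves the first claim, and the second when $f(v)=0$. When $f(v)>0$, continuity gives $\lambda_nf(w_n)\to\infty$. (Q.E.D.)

The second theorem supplies parameters with which the estimator can be compared.

**Theorem 6.** *Let $z\in H$, let $v\in W_0$ satisfy $F(v)<\infty$, and put $m=m(z,v)$. There are $w_n\in W$ such that*

$$nK(w_n)\to m^2,\qquad\langle z,S(w_n)\rangle\to m,\qquad\lambda_nf(w_n)\to F(v).$$

(Proof) If $m=0$, take $w_n=v$. If $m>0$, the point $(v,m^2)$ lies in the closure of

$$\{(w,s)\in W\times\mathbf R;\ \langle z,\Phi(w)\rangle>0,\ \langle z,\Phi(w)\rangle^2=sK(w)\}.$$

On this set $K(w)>0$ and $\langle z,S(w)\rangle=\sqrt s$. Curve selection thus gives an analytic path $\gamma$ from $v$ with $\langle z,S(\gamma(t))\rangle\to m$.

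For large $n$, let $w_n$ be the first point of the path at which $K=m^2/n$. By the intermediate value theorem, this point exists and $w_n\to v$. This gives the first two limits, and also the third in case (a).

In the other cases $f(v)=F(v)=0$. By analyticity, $K(\gamma(t))\sim ct^l$ with $c>0$ and $l\ge1$. In case (b), it follows that $f(w_n)=O(|w_n-v|)=O(n^{-1/l})$, which suffices.

In case (c), $S(\gamma(t))$ is bounded and has the form $t^{k-l/2}(\varphi+o(1))$ with $\varphi\ne0$. It therefore converges to some $\sigma\in H$, and $\gamma$ has the score $\langle Y,\sigma\rangle$. Replace $\gamma$ by a path from $v$ with the same score on which $f=O(K^\theta)$.

The linear map $\varphi\mapsto\langle Y,\varphi\rangle$ from $H$ to $L^2$ is bounded and injective. Hence $\sigma$ is the only weak limit point of the bounded family $S$ along the new path, and $\langle z,S\rangle$ still tends to $m$. Choosing $w_n$ on this path as before gives $\lambda_nf(w_n)=O(\lambda_nn^{-\theta})\to0$. (Q.E.D.)

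The last ingredient makes ties in the definition of $V$ harmless. It is a special case of known results on differentiability outside Gaussian null sets (Phelps, 1978). The argument is related to Kim and Pollard (1990, Lemma 2.6).

**Theorem 7.** *If $Z$ is a centered Gaussian vector in $H$, then $\rho\mapsto V(\rho Z)$ is almost surely differentiable at $\rho=1$.*

(Proof) Let $V'(z;e)$ be the one-sided directional derivative. Since $V$ is convex and locally Lipschitz,

$$D_z(e)=V'(z;e)+V'(z;-e)$$

is a continuous seminorm in $e$. Diagonalizing the covariance, write $Z=\sum_jg_je_j$ with fixed orthogonal vectors $e_j$ and independent standard normal variables $g_j$.

A convex function of one variable is differentiable outside a countable set. Conditioning on all $g_i$ with $i\ne j$ therefore shows that $D_Z(e_j)=0$ almost surely. Thus $D_Z$ almost surely vanishes on the closed span of the $e_j$, and in particular at $Z$. (Q.E.D.)

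## 6 Proof of the Main Theorem

Put $\tau_n=\sqrt{nK(\hat w_n)}$ and $\xi_n=\langle Z_n,S(\hat w_n)\rangle$, so that

$$nK(\hat w_n)=\tau_n^2,\qquad nR(\hat w_n)=\tau_n^2-2\tau_n\xi_n.\tag{5}$$

**First, we bound these variables.** At a point of $W_0$ where $f=0$ the loss is zero, so $L_n(\hat w_n)\le0$. By (4) and Theorem 5,

$$\tau_n^2\le2B\|Z_n\|\tau_n+C(1+\tau_n).$$

Hence, for a constant $C_1$,

$$\tau_n+|\xi_n|\le C_1(1+\|Z_n\|).\tag{6}$$

The central limit theorem holds for independent, identically distributed, square integrable vectors in a separable Hilbert space (van der Vaart & Wellner, 1996, Section 1.8). Thus $Z_n$ converges in law to a centered Gaussian vector $Z$ with the same covariance. Since also $E\|Z_n\|^2=E\|Z\|^2<\infty$, the variables $\|Z_n\|^2$ are uniformly integrable. By (6), so are both sequences in (5).

The quadruples $(Z_n,\hat w_n,\tau_n,\xi_n)$ are tight by (6). By Prokhorov's theorem, every subsequence has a further subsequence that converges in law. By Skorokhod's representation theorem, we may assume that along it

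$$(Z_n,\hat w_n,\tau_n,\xi_n)\to(Z,v,\tau,\xi)\quad\text{almost surely}$$

(see Billingsley, 1999, for these facts). The definitions of $\tau_n$ and $\xi_n$, and the fact that $\hat w_n$ minimizes (4), are Borel conditions on the quadruple. They therefore remain valid in this representation.

**Second, we complete the square.** Fix an outcome for which the convergence holds. Then $v\in W_0$. Writing $m=m(Z,v)$, we have $\xi\le m$, because $S$ is bounded and $Z_n\to Z$.

For any $v'\in W_0$ with $F(v')<\infty$, Theorem 6 with $z=Z$ gives points $w_n$ such that

$$L_n(w_n)\to-m(Z,v')^2+F(v').$$

Consequently $\limsup L_n(\hat w_n)\le-V(Z)$. Together with Theorem 5 and the definition of $V$, this yields

$$\tau^2-2\tau\xi+F(v)\ \le\ -V(Z)\ \le\ -m^2+F(v).\tag{7}$$

In particular $F(v)$ is finite, and

$$(\tau-m)^2+2\tau(m-\xi)\le0.$$

Both terms are nonnegative. Therefore $\tau=m$ and $\tau\xi=m^2$, and equality holds throughout (7). By (5) and uniform integrability, along the subsequence

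$$nE_g(n)\to E[m^2]<\infty,\qquad nE_t(n)\to-E[m^2].\tag{8}$$

**Finally, we show that the limit does not depend on the subsequence.** For $\rho>0$,

$$V(\rho Z)\ge\rho^2m^2-F(v),$$

with equality at $\rho=1$. By Theorem 7, the two sides almost surely have the same derivative there. Hence $E[m^2]$ equals

$$\mu=\frac12\,E\left[\frac{d}{d\rho}V(\rho Z)\Big|_{\rho=1}\right],\tag{9}$$

which is determined by $V$ and the law of $Z$. Thus (8) holds along the whole sequence, with the constant $\mu$. (Q.E.D.)

## 7 Discussion

### 7.1 Counterexamples to the Unrestricted Statement

Both examples satisfy (C.1), (C.2) and $\lambda_n=o(\sqrt n)$. In both, $w_0=0$ and $G=n^{-1/2}\sum_iX_i$ is standard normal for every $n$.

**Example (the weights).** Take $\mathcal N(w^3,1)$ on $W=[-1,1]$, with $f(w)=-w$ and $\lambda_n=n^{1/3}$. In the variable $u=n^{1/6}w$, we have $nK=u^6/2$, and the loss is

$$\frac{u^6}2-Gu^3-\lambda_nn^{-1/6}u.$$

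Fix $G$ and $M>0$. Since $\lambda_nn^{-1/6}\to\infty$, the value at $u=M+1$ is eventually smaller than every value on $[-M,M]$. Thus the minimizer satisfies $|\hat u|\to\infty$, and Fatou's lemma gives $nE_g(n)\to\infty$.

This prior has order $1/6$, and the argument applies whenever $\lambda_n/n^{1/6}\to\infty$. So the exponent in (c) cannot be raised in general. Replacing $w^3$ by higher powers shows that no weight $n^p$ with $p>0$ is admissible for all models and Lipschitz priors.

**Example (the boundary).** Take the maximum likelihood method for $\mathcal N(w,1)$ on

$$W=\{0\}\cup\bigcup_{j\ge1}[a_j,2a_j],\qquad a_j=2^{-j^2}.$$

Then $\hat u=\sqrt n\,\hat w_n$ is a nearest point of $\sqrt n\,W$ to $G$. Hence $|\hat u|\le2|G|$ and $nE_g(n)=E[\hat u^2]/2$.

For $n=a_j^{-2}$, the set $\sqrt n\,W$ contains $[1,2]$, so $nE_g(n)\ge P(1\le G\le2)/2$. For $n=(a_ja_{j+1})^{-1}$,

$$\sqrt n\,W\subset\big[0,\,2\sqrt{a_{j+1}/a_j}\,\big]\cup\big[\sqrt{a_j/a_{j+1}},\,\infty\big),$$

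so $nE_g(n)\to0$ along these $n$ by dominated convergence. No constant $\mu$ exists, and (C.3) cannot simply be dropped. This is the familiar failure of Chernoff regularity (Geyer, 1994).

### 7.2 Relation to the Proof by Resolution

Watanabe (2004) covers a neighborhood of $W_0$ by finitely many compact charts with coordinates $(t,s)$. In these charts $K=t^2$ and $h=t\,a(\cdot,t,s)$, with $a$ continuous in $L^2$. He lets $t$ vary freely near zero with $s$ fixed, without regard to the boundary of $W$. He also discards a remainder proportional to $\lambda_nn^{-1/2}\partial_tf$, thereby treating $\partial_tf$ as bounded. In the first counterexample, $f$ is a multiple of $t^{1/3}$ and this bound fails.

When these two steps are valid, the prior has order $1/2$. Indeed,

$$f(t,s)\ge f(0,s)-C|t|\ge-C\sqrt K$$

near $W_0$, and such a bound is automatic away from $W_0$. By compactness, any score at $v$ equals $\pm a(\cdot,0,s)$ for a point $(0,s)$ lying over $v$, with a sign that $t$ takes in that chart. It is attained by the path $t\mapsto(\pm t,s)$, on which $|f-f(v)|\le C\sqrt K$.

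As we recall it, the later version (Watanabe, 2009) assumes a parameter set defined by analytic inequalities, moments beyond the second, and weights growing more slowly than every power of $n$. That setting corresponds to cases (a) and (b). Nothing in our proof relies on this description.

The present argument removes the resolution, the division of $h$ by a monomial, the empirical process on the resolved manifold, the coordinates $(t,s)$, and the remainder estimates. The normalized vector $S$ need not be extended analytically, or even continuously, to $W_0$. For the maximum likelihood and maximum a posteriori methods, all the geometry consists of the two curve selections in Theorems 4 and 6.

### 7.3 Learning Coefficient

If $f=0$ or $\lambda\in\{0,\infty\}$, then $F$ takes only the values $0$ and $\infty$. Equality in (7) gives $m^2=V(Z)$ directly, so Theorem 7 is unnecessary and

$$\mu=E\Big[\sup_{v\in W_0,\ F(v)=0}m(Z,v)^2\Big].$$

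For $0<\lambda<\infty$, the prior competes with the fit in selecting $v$, and $\mu$ is given by (9). In a regular model with an interior true parameter, $2m(Z,w_0)^2$ has the chi-square distribution with $d$ degrees of freedom, and we recover $\mu=d/2$.

## 8 Conclusion

The symmetry of generalization and training errors follows from a Hilbert space representation of the likelihood, curve selection, and the central limit theorem. The proof takes place in the original parameter space and needs only $L^2$-valued analyticity of the model. It also makes explicit the conditions on the boundary and on the prior that the original statement omitted.
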